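# When Does Transmitter Conferencing Achieve the Broadcast Sum Capacity?

Claude

*Autonomous unpublished manuscript*

**Abstract** — We consider the real two-user Gaussian interference channel whose full-duplex transmitters overhear each other with gain $K$ and independent noises. We ask whether a finite $K$ can deliver the sum capacity of the corresponding vector broadcast channel. Leaving aside the channel with no cross links, this is possible if and only if the two cross gains have a common value $a$ and the powers satisfy $(1-a^2)\sqrt{P_1P_2}=1$. For these channels, the sum capacity is $\log(\sqrt{P_1}+\sqrt{P_2})$ once $K$ passes an explicit threshold, and it is achieved by Marton coding with staggered codewords. For each remaining channel, a new converse shows that conferencing falls short at every $K$, and the loss has exact order $K^{-2}$ as $K\to\infty$.

*Index terms* — interference channels, transmitter conferencing, vector broadcast channels, Marton coding, sum capacity.

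## I. Introduction

In an interference channel with conferencing (ICC), each transmitter hears a noisy version of the other's signal and may use it to cooperate. Achievable rates were given by Høst-Madsen [1], Tuninetti [2], and Cao and Chen [3], and were enlarged in [4]. No such scheme can outperform the Gaussian vector broadcast channel (GVBC), in which one encoder drives both antennas [5]. Cao and Chen recover the GVBC region under ideal conferencing, and their numerical region is close to it at the modest conferencing gain $K=4$.

Later work has mostly described the capacity approximately. The sum capacity of the Gaussian ICC is known to within a constant [6], and the symmetric capacity to within two bits under strong cooperation [7]. A constant gap is also known for out-of-band links [8]. The amount of cooperation needed to reach the fully cooperative limit has been studied in terms of generalized degrees of freedom [9], [10].

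These results do not say whether the broadcast bound is ever met. Neither do the cut-set bound, the sum-rate bound of [9], or the dependence balance bound of [11] when the optimal broadcast input has a nonsingular covariance. At that input, all of their constraints involving $K$ become slack for large $K$.

In this work we settle the question for the sum rate, for all real cross gains and all positive powers. A finite gain suffices for the channel without cross links and for one explicit two-parameter family, whose sum capacity we thereby find for all large $K$. Every other channel loses $\Theta(K^{-2})$, whatever code is used. To our knowledge, both the exact capacity result and the general separation from the GVBC are new.

Section II gives the model and the known results that we use. Section III proves an inner bound, a converse, and the resulting classification. Section IV returns to the example of [3].

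## II. Preliminaries and Existing Results

### A. Definitions

Logarithms are natural. For $k\in\{1,2\}$, $k'$ denotes the other index. The Gaussian ICC of [3] is

$$
Y=HX+Z,\qquad H=\begin{pmatrix}1&a_{21}\\ a_{12}&1\end{pmatrix},\qquad \tilde Y_k=KX_k+\tilde Z_k ,
$$

where $X=(X_1,X_2)^T$, $Y=(Y_1,Y_2)^T$ and $K\ge0$. The rows of $H$ are $H_1$ and $H_2$. All four noises are standard Gaussian and i.i.d. in time, and $Z=(Z_1,Z_2)^T$, $\tilde Z_1$, $\tilde Z_2$ are mutually independent. We write $\tilde Z=(\tilde Z_1,\tilde Z_2)$.

The messages $W=(W_1,W_2)$ are independent and uniform. The input $X_{ki}$ is a function of $(W_k,\tilde Y_{k'}^{i-1})$, and $\frac1n\sum_iEX_{ki}^2\le P_k$ with $P_k>0$. Receiver $k$ must decode $W_k$ from $Y_k^n$ with vanishing average error probability. Since $Z^n$ is independent of $(W,X^n)$, the correlation of $Z_1$ and $Z_2$ does not affect the capacity region.

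Let $C(K)$ be the sum capacity. Let $C_B$ be the sum capacity of the GVBC with the same $H$ and the same per-antenna powers, and put

$$
\Delta(K)=C_B-C(K)\ge0 .
$$

The channel is *decoupled* if $a_{12}=a_{21}=0$, in which case $\Delta\equiv0$. It is *matched* if

$$
a_{12}=a_{21}=a\ne0,\qquad (1-a^2)\sqrt{P_1P_2}=1 . \tag{1}
$$

### B. Existing Results

*1)* Sato's bound [12] is tight for the GVBC [13], [14]. Let $\mathcal S=\{S\succeq0: S_{11}\le P_1,\ S_{22}\le P_2\}$ and

$$
\Sigma_r=\begin{pmatrix}1&r\\ r&1\end{pmatrix},\qquad F(S,r)=\frac12\log\frac{\det(\Sigma_r+HSH^T)}{\det\Sigma_r}.
$$

*Proposition 1:* If $\det H\neq0$, then $C_B=\min_{|r|<1}\max_{S\in\mathcal S}F(S,r)$. If $\det H=0$, the GVBC is degraded and $C_B=\max_k\max_{S\in\mathcal S}\frac12\log(1+H_kSH_k^T)$.

For $\det H\ne0$, fix a minimizing $r$. By strict concavity, $F(\cdot,r)$ has a unique maximizer $S^*$. By monotonicity, $S^*_{kk}=P_k$. Put $\Sigma_Y=\Sigma_r+HS^*H^T$ and $\sigma_k^2=(\Sigma_Y)_{kk}$. Since the maximizer is unique, Danskin's theorem gives $\partial_rF(S^*,r)=0$, that is,

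$$
\Sigma_r^{-1}-\Sigma_Y^{-1}\ \text{ is diagonal.} \tag{2}
$$

If $S^*$ is nonsingular, stationarity in $S_{12}$ also shows that

$$
H^T\Sigma_Y^{-1}H\ \text{ is diagonal.} \tag{3}
$$

*2)* We use the soft covering lemma [15], [16].

*Proposition 2:* Let $I(A;T)<\infty$ and $\epsilon>0$. Draw $J\ge e^{\ell(I(A;T)+\epsilon)}$ independent words $\mathbf a_j$ from $p_A^\ell$. The expected total variation distance between $\frac1J\sum_jp^\ell_{T|A}(\cdot|\mathbf a_j)$ and $p_T^\ell$ tends to zero as $\ell\to\infty$.

*3)* We also use the I-MMSE relation [17]. Let $EA^2<\infty$, let $N$ be standard Gaussian and independent of $(A,V)$, and define

$$
f(s)=I(A;\sqrt sA+N\mid V),\qquad m(s)=E\,\mathrm{Var}(A\mid V,\sqrt sA+N). \tag{4}
$$

*Proposition 3:* The function $m$ is nonincreasing, and $f'=m/2$.

## III. Main Results

We begin with the ideas. Marton's broadcast code [18] uses two correlated auxiliary codewords, one for each receiver. In a matched channel, the optimal auxiliaries turn out to be the antenna signals $X_1$ and $X_2$ themselves. Each transmitter then only has to correlate its own codeword with the other's.

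To do this causally, we cut every codeword into a *head* and a *tail* and stagger the users, so that one sends a head while the other sends a tail. A head reveals the message, and hence the tail, to the other transmitter. That transmitter then selects its next head to fit this tail. The selection is Gelfand–Pinsker binning [19], and the two-step delivery is a form of block Markov coding [20].

Staggering makes no use of power beyond that of the Marton codewords. The converse shows that an unmatched channel has no such lossless arrangement. A nearly optimal code leaves little uncertainty in one antenna signal, given the other signal and a suitable auxiliary variable. Yet that uncertainty must carry a fixed positive rate over the conferencing link.

***Theorem 1:*** Consider either a discrete memoryless ICC $p(y_1,y_2,\tilde y_1,\tilde y_2|x_1,x_2)$ with any input law $p(x_1,x_2)$, or the Gaussian ICC with a nonsingular zero-mean Gaussian input satisfying $EX_k^2<P_k$. Let $\alpha_1,\alpha_2>0$ and $\alpha_1+\alpha_2=1$. A rate pair is achievable if, for $k=1,2$,

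$$
R_k<I(X_k;Y_k)-\alpha_kI(X_1;X_2), \tag{5}
$$

$$
R_k<\alpha_kI(X_k;\tilde Y_k|X_{k'}). \tag{6}
$$

*Proof:* Put $I_0=I(X_1;X_2)$ and $n_k=\alpha_kn$, ignoring rounding. Let $k(b)=1$ for odd $b$ and $k(b)=2$ for even $b$. We use slots $b=1,\dots,2B+1$, where slot $b$ has length $n_{k(b)}$.

Word $b$ belongs to user $k(b)$. Its head occupies slot $b$ and its tail occupies slot $b+1$. Words $1,\dots,2B$ carry independent messages $w_b$, each with $e^{nR_{k(b)}}$ values. Word $0$ has only a tail, word $2B+1$ has only a head, and both carry fixed messages. The effective rates are $R_kB/(B+\alpha_1)$, which tend to $R_k$ as $B\to\infty$. Below, $B$ is fixed and $k=k(b)$.

*Codebook Generation:* For each $b$ and each message $w$, draw one tail $\mathbf t_b(w)$ and $e^{n_k(I_0+\epsilon)}$ heads $\mathbf u_b(w,j)$. All their symbols are independent with law $p(x_k)$.

*Encoding:* At the start of slot $b$, user $k$ has an estimate of $w_{b-1}$. This gives an estimate $\mathbf t$ of the tail that user $k'$ is about to send. User $k$ selects $j$ with probability proportional to $p^{n_k}_{X_{k'}|X_k}(\mathbf t|\mathbf u_b(w_b,j))$, as in the likelihood encoder of [16]. It sends $\mathbf u_b(w_b,j)$ in slot $b$ and $\mathbf t_b(w_b)$ in slot $b+1$. In the Gaussian case, a head or tail of empirical power above $P_k$ is replaced by zero, and this is counted as an error.

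*Decoding:* Let $\imath(\cdot\,;\cdot)$ denote information density under the chosen single-letter law, summed over symbols. After slot $b$, user $k'$ knows its own tail $\mathbf t$ and its observation $\tilde{\mathbf y}_k$. It looks for the unique $w$ such that, for some $j$,

$$
\imath(\mathbf u_b(w,j);\mathbf t,\tilde{\mathbf y}_k)>n_k\big(I(X_k;X_{k'},\tilde Y_k)-\epsilon\big).
$$

Receiver $k$ takes its output $\mathbf y_k$ in slots $b$ and $b+1$. It looks for the unique $w$ such that, for some $j$,

$$
\imath\big((\mathbf u_b(w,j),\mathbf t_b(w));\mathbf y_k\big)>n\big(I(X_k;Y_k)-\epsilon\big).
$$

*Analysis of error probability:* Consider the ideal system in which the encoders always use the true tails and nothing is replaced by zero. The actual system agrees with it until the first error, so it suffices to bound the errors of the ideal system.

In slot $b$, the tail $\mathbf t$ is i.i.d. and independent of the heads of $w_b$. Compare this with the experiment in which $j$ is uniform and $\mathbf t$ is generated from $\mathbf u_b(w_b,j)$ through $p(x_{k'}|x_k)$. In both experiments, $j$ has the same conditional law given $\mathbf t$ and the heads. By Proposition 2, their total variation distance tends to zero. In the second experiment the transmitted pair is i.i.d. with law $p(x_1,x_2)$. The law of large numbers, applied in each slot, now shows that the true words pass both tests and meet the power constraints with probability tending to one.

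The words of a wrong message are independent of all transmitted and received signals. For such a word, $Ee^{\imath}\le1$ given the observation, so it exceeds a threshold $\gamma$ with probability at most $e^{-\gamma}$. There are at most $e^{nR_k+n_k(I_0+\epsilon)}$ such words. Since

$$
I(X_k;X_{k'},\tilde Y_k)=I_0+I(X_k;\tilde Y_k|X_{k'}),
$$

both union bounds vanish under (5) and (6) when $\epsilon$ is small. Fixing a good realization of the codebooks and of the selection randomness gives a deterministic code. Q.E.D.

For the converse we need to know that a small estimation error forces a small mutual information, uniformly under a power constraint.

*Lemma 1:* Fix $s,P>0$. There is a function $\omega$, with $\omega(t)\to0$ as $t\to0$, such that in (4) the conditions $EA^2\le P$ and $m(s)\le t$ imply $f(s)\le\omega(t)$.

*Proof:* Let $A'$ be a conditionally independent copy of $A$ given $V$, independent of $N$. Put $D=A-A'$, so that $ED^2\le2P$. Let $\phi$ be the standard normal density. The conditional output density satisfies $p(y|V)\le(2\pi)^{-1/2}$, so

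$$
m(s)=\frac12E\left[D^2\int\frac{\phi(y-\sqrt sA)\,\phi(y-\sqrt sA')}{p(y|V)}\,dy\right]\ge2^{-3/2}E\big[D^2e^{-sD^2/4}\big].
$$

Hence, for $0<\eta<M$,

$$
q:=\Pr(|D|>\eta)\le 2P/M^2+2^{3/2}\eta^{-2}e^{sM^2/4}\,t .
$$

For fixed $\eta$, it follows that $q\to0$ as $t\to0$, uniformly over all admissible $(A,V)$.

Next, $f(s)=I(D;\sqrt sD+N|V,A')\le I(D;\sqrt sD+N)$. Conditioning on whether $|D|>\eta$ gives

$$
f(s)\le h_b(q)+\frac{s\eta^2}2+\frac q2\log\Big(1+\frac{2sP}q\Big),
$$

where $h_b$ is the binary entropy. Let $t\to0$ and then $\eta\to0$. Q.E.D.

For $\det H\ne0$, with $r$ and $\sigma_k^2$ as in Section II-B, define

$$
L_1=\frac{(a_{12}-r)^2}{2(1-r^2)}\left(\frac{e^{2C_B}}{\sigma_2^2}-1\right),\qquad
L_2=\frac{(a_{21}-r)^2}{2(1-r^2)}\left(\frac{e^{2C_B}}{\sigma_1^2}-1\right).
$$

***Theorem 2:*** For the Gaussian ICC, suppose that $\det H\ne0$ and $\max(L_1,L_2)>0$. Then $\Delta(K)>0$ for every $K$, and

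$$
\liminf_{K\to\infty}K^2\Delta(K)\ge\max(L_1,L_2).
$$

*Proof:* By symmetry, assume that the maximum is $L_1$. Then

$$
g=\frac{a_{12}-r}{\sqrt{1-r^2}}\ne0 .
$$

Give $Z$ the covariance $\Sigma_r$. Fix $K$ and $\delta>\Delta(K)$. By Fano's inequality, some code satisfies

$$
I(W_1;Y_1^n)+I(W_2;Y_2^n)\ge n(C_B-\delta). \tag{7}
$$

Let $Q$ be an independent uniform time index, and let symbols without a time index denote values at time $Q$. Put

$$
U_i=(W_2,Y_1^{i-1},Y_{2,i+1}^n),\qquad U=(U_Q,Q),\qquad V=(U,X_2),
$$

and $S=EXX^T\in\mathcal S$. The receiver noises are not fed back, so $Z$ is independent of $(U,X)$. We bound the left side of (7) in three ways.

*The cooperative bound:* The left side of (7) is at most $I(W;Y^n)$. Since $X^n$ is a function of $(W,\tilde Z^n)$,

$$
I(W;Y^n)+I(\tilde Z^n;Y^n|W)=I(X^n;Y^n)\le nI(X;Y)\le nF(S,r)\le nC_B .
$$

Therefore

$$
F(S,r)\ge C_B-\delta,\qquad I(\tilde Z^n;Y^n|W)\le n\delta. \tag{8}
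$$

*The broadcast bound:* As in the Körner–Marton bound [18],

$$
\begin{aligned}
I(W_2;Y_2^n)&\le\sum_i\big[I(U_i;Y_{2i})-I(Y_1^{i-1};Y_{2i}|W_2,Y_{2,i+1}^n)\big],\\
I(W_1;Y_1^n)&\le I(X^n;Y_1^n|W_2)\\
&=\sum_i\big[I(X_i;Y_{1i}|U_i)+I(Y_{2,i+1}^n;Y_{1i}|W_2,Y_1^{i-1})\big].
\end{aligned}
$$

The second terms cancel by Csiszár's sum identity. Thus

$$
C_B-\delta\le I(U;Y_2)+I(X;Y_1|U)\le I(X;Y)-I(X;Y_2|U,Y_1).
$$

Since $I(X;Y)\le C_B$, the chain rule gives $I(X_1;Y_2|V,Y_1)\le\delta$.

Given $V$, the output $Y_1$ is equivalent to $X_1+Z_1$, and $Y_2-rY_1$ is equivalent to $gX_1+N$. Here $N=(Z_2-rZ_1)/\sqrt{1-r^2}$ is standard Gaussian and independent of $Z_1$. Define $f$ and $m$ by (4) with $A=X_1$. We have shown that $f(1+g^2)-f(1)\le\delta$. By Proposition 3, the error $\xi=X_1-E[X_1|V,Y]$ satisfies

$$
E\xi^2=m(1+g^2)\le2\delta/g^2 . \tag{9}
$$

Lemma 1, with $s=1+g^2$ and $P=P_1$, then gives

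$$
I(X_1;Y|V)=f(1+g^2)\le\omega(2\delta/g^2). \tag{10}
$$

*The conferencing bound:* The variables $(W,\tilde Z_2^n,\tilde Y_1^{i-1})$ determine both inputs at time $i$. Hence

$$
\begin{aligned}
I(W_1;Y_1^n)&\le I(W_1;Y^n,\tilde Y_1^n|W_2,\tilde Z_2^n)\\
&\le h(Y^n,\tilde Y_1^n|W_2)-nh(Z)-nh(\tilde Z_1).
\end{aligned}
$$

Adding $I(W_2;Y_2^n)$, we obtain

$$
n(C_B-\delta)\le h(Y_2^n)+h(Y_1^n,\tilde Y_1^n|W_2,Y_2^n)-nh(Z)-nh(\tilde Z_1).
$$

Expand the second entropy in time order. Its $i$th term is conditioned on $(W_2,Y_2^n,Y_1^{i-1},\tilde Y_1^{i-1})$, which determines $(U_i,X_{2i},Y_{2i})$. It follows that

$$
C_B-\delta\le I(X;Y_2)+I(X_1;Y_1|V,Y_2)+h(\tilde Y_1|V,Y)-h(\tilde Z_1). \tag{11}
$$

By (10) and the Gaussian maximum entropy bound,

$$
C_B-\delta\le\tfrac12\log(1+H_2SH_2^T)+\omega(2\delta/g^2)+\tfrac12\log E(K\xi+\tilde Z_1)^2. \tag{12}
$$

*The effect of the conferencing noise:* The variable $V$ contains future outputs, which can depend on the present conferencing noise. So $\xi$ and $\tilde Z_1$ may be correlated, and we must bound their correlation.

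Let $G_i=(W,\tilde Z^{i-1},Y^n)$ and $\eta_i=E\big(E[\tilde Z_{1i}|G_i]\big)^2$. By maximum entropy,

$$
\frac{\eta_i}2\le-\frac12\log(1-\eta_i)\le I(\tilde Z_{1i};G_i)\le I(\tilde Z_{1i},\tilde Z_{2i};Y^n|W,\tilde Z^{i-1}).
$$

Summing over $i$ and using (8) gives $\frac1n\sum_i\eta_i\le2\delta$. On the event $\{Q=i\}$, the error $\xi$ is a function of $G_i$. The Cauchy–Schwarz inequality and (9) therefore give $|E\xi\tilde Z_1|\le2\delta/|g|$, and so

$$
E(K\xi+\tilde Z_1)^2\le1+2\delta\,(1+K/|g|)^2. \tag{13}
$$

*Combining the bounds:* The set $\mathcal S$ is compact and $S^*$ is the unique maximizer of $F(\cdot,r)$. Thus (8) forces $1+H_2SH_2^T\to\sigma_2^2$ as $\delta\to0$, uniformly over $K$ and the code. By (12) and (13), there is a function $\omega_1$, independent of $K$ and vanishing as $\delta\to0$, such that

$$
\frac{e^{2C_B}}{\sigma_2^2}\,e^{-\omega_1(\delta)}\le1+2\delta\,(1+K/|g|)^2\qquad\text{for all }\delta>\Delta(K). \tag{14}
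$$

If $\Delta(K)=0$, letting $\delta\to0$ gives $e^{2C_B}\le\sigma_2^2$, which contradicts $L_1>0$.

Finally, suppose that $K^2\Delta(K)\to\ell<\infty$ along a sequence $K\to\infty$. Taking $\delta=\Delta(K)+K^{-3}$ in (14) gives $e^{2C_B}/\sigma_2^2\le1+2\ell/g^2$, which is $\ell\ge L_1$. Q.E.D.

The two theorems meet exactly at the matched channels.

***Theorem 3:*** Consider the Gaussian ICC with real $a_{12},a_{21}$ and $P_1,P_2>0$.

(a) Suppose the channel is matched, and put

$$
P_0=\sqrt{P_1P_2},\qquad \tau_k=\frac{\log(P_0+P_k)}{\log(P_0+K^2P_k)}.
$$

If $\tau_1+\tau_2\le1$, which holds for all large $K$, then

$$
C(K)=C_B=\log\big(\sqrt{P_1}+\sqrt{P_2}\big).
$$

For $P_1=P_2=P$, the condition is $K^2\ge4P-1$.

(b) Suppose the channel is neither matched nor decoupled. Then $C(K)<C_B$ for every $K$, and

$$
0<\liminf_{K\to\infty}K^2\Delta(K)\le\limsup_{K\to\infty}K^2\Delta(K)<\infty .
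$$

*Proof:*

*Part (a):* By (1), $P_0=1/(1-a^2)>1$ and $\Sigma_a=H$. Let

$$
S=\begin{pmatrix}P_1&aP_0\\ aP_0&P_2\end{pmatrix},\qquad \Gamma=S+H^{-1}=\mathrm{diag}(P_0+P_1,\,P_0+P_2).
$$

Then $\det S=P_0>0$ and $\Sigma_a+HSH=H\Gamma H$. The gradient of the concave function $F(\cdot,a)$ at $S$ is $\frac12\Gamma^{-1}$, which is diagonal and positive. Hence $S$ maximizes $F(\cdot,a)$ over $\mathcal S$, and

$$
C_B\le F(S,a)=\frac12\log\frac{(P_0+P_1)(P_0+P_2)}{P_0}=\log\big(\sqrt{P_1}+\sqrt{P_2}\big). \tag{15}
$$

For $X\sim N(0,S)$ we have $\mathrm{Var}(X_k|X_{k'})=P_k/P_0$. Using $P_1P_2=P_0^2$,

$$
\mathrm{Var}(Y_k)=(P_0+P_k)+a^2(P_0+P_{k'})=(P_0+P_k)\Big(1+\frac{a^2P_{k'}}{P_0}\Big).
$$

The last factor is $\mathrm{Var}(Y_k|X_k)$. Therefore

$$
\begin{gathered}
I(X_k;Y_k)=\tfrac12\log(P_0+P_k),\qquad I(X_1;X_2)=\tfrac12\log P_0,\\
I(X_k;\tilde Y_k|X_{k'})=\tfrac12\log(1+K^2P_k/P_0).
\end{gathered}
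$$

The right side of (5) is at most that of (6) exactly when $\alpha_k\ge\tau_k$. Apply Theorem 1 with covariance $(1-\epsilon)S$ and let $\epsilon\to0$. For each $\alpha_1\in[\tau_1,1-\tau_2]$, the capacity region then contains the pair

$$
R_k=\tfrac12\log(P_0+P_k)-\tfrac{\alpha_k}2\log P_0,\qquad k=1,2. \tag{16}
$$

Its sum meets the upper bound (15).

*Part (b), lower bound for $\det H\ne0$:* By Theorem 2, it suffices to show that $L_1,L_2\ge0$, and that both vanish only for matched or decoupled channels. For $X\sim N(0,S^*)$ and $Z\sim N(0,\Sigma_r)$,

$$
\frac{e^{2C_B}}{\sigma_{k'}^2}=\frac{\mathrm{Var}(Y_k|Y_{k'})}{1-r^2}=1+\frac{\mathrm{Var}\big((H_k-rH_{k'})X\mid Y_{k'}\big)}{1-r^2}.
$$

So the second factor of $L_k$ is nonnegative, and it vanishes only if $(H_k-rH_{k'})X=0$ almost surely. Now assume $L_1=L_2=0$.

Suppose first that $S^*$ is singular. Then $S^*=xx^T$ with $x_1x_2\neq0$. By the Sherman–Morrison formula, $\Sigma_r^{-1}-\Sigma_Y^{-1}$ is a positive multiple of $ww^T$, where

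$$
w=\Sigma_r^{-1}Hx\ne0,\qquad (1-r^2)\,w_k=(H_k-rH_{k'})x .
$$

By (2), exactly one component of $w$ vanishes, say $w_2=0\neq w_1$. Then $L_1=0$ forces $r=a_{12}$. This gives $(1-r^2)w_2=x_2\det H\ne0$, a contradiction.

Thus $S^*$ is nonsingular. The rows of $H$ are linearly independent, so both second factors are positive. Hence $a_{12}=a_{21}=r=:a$ and $\Sigma_r=H$. Put $p=1/(1-a^2)$. By (3), the matrix $\Gamma=S^*+H^{-1}=H^{-1}\Sigma_YH^{-1}$ is diagonal, with entries $p+P_k$. Substituting $\Sigma_Y^{-1}=H^{-1}\Gamma^{-1}H^{-1}$ in (2) gives

$$
ap=ap^2\Big(\frac1{p+P_1}+\frac1{p+P_2}\Big).
$$

So either $a=0$ or $P_1P_2=p^2$. The channel is decoupled or matched.

*Part (b), lower bound for $\det H=0$:* Exchanging the users if necessary, assume $|a_{12}|\le1$. Then $Y_2$ is stochastically degraded with respect to $Y_1$, and

$$
e^{2C_B}=1+\big(\sqrt{P_1}+|a_{21}|\sqrt{P_2}\big)^2 .
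$$

For $\delta>\Delta(K)$, take a code satisfying (7), with time-averaged second-moment matrix $S$. By degradedness, the left side of (7) is at most $I(X^n;Y_1^n)$. Thus

$$
e^{2C_B}(1-2\delta)\le1+H_1SH_1^T\le e^{2C_B}-2|a_{21}|\big(\sqrt{P_1P_2}-|S_{12}|\big).
$$

For one choice of sign, it follows that $E(X_1/\sqrt{P_1}\pm X_2/\sqrt{P_2})^2\le c\delta$, where $c=2e^{2C_B}/(|a_{21}|\sqrt{P_1P_2})$. Hence $E\,\mathrm{Var}(X_k|X_{k'})\le cP_k\delta$. The cut-set argument gives

$$
\tfrac1nI(W_k;Y_k^n)\le I(X_k;Y_k,\tilde Y_k|X_{k'})\le\tfrac12(1+K^2)\,cP_k\delta .
$$

Summing over $k$ and letting $\delta\downarrow\Delta(K)$, we get

$$
\Delta(K)\ge\frac{C_B}{1+\frac c2(P_1+P_2)(1+K^2)} .
$$

*Part (b), upper bound:* Ordinary decode-and-forward, of the kind used in [1], [3], is enough. Let

$$
v=(e^{2C_B}-1)/K^2,\qquad P_{\min}=\min(P_1,P_2),\qquad \beta=1+\max(a_{12}^2,a_{21}^2),
$$

and take $K$ so large that $v<P_{\min}$.

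In each block, the users jointly send a GVBC codeword, with powers $(1-v/P_{\min})P_k$, for the messages exchanged in the preceding block. Each user adds an independent Gaussian codeword of power $v$ carrying its next message. The other user subtracts the known broadcast part and can decode at any rate below $\frac12\log(1+K^2v)=C_B$.

Averaged over their codebooks, the added words are Gaussian noise of variance at most $\beta v$ at each receiver. So we achieve at least the sum capacity of the GVBC with unit noise and powers $\theta P_k$, where

$$
\theta=\frac{1-v/P_{\min}}{1+\beta v}.
$$

In both cases of Proposition 1, scaling the powers by $\theta\le1$ lowers the sum capacity by at most $-\log\theta$. Therefore $\Delta(K)\le-\log\theta=O(K^{-2})$. Q.E.D.

*Remarks:*

1) If $U$ is dropped from (11), the result is the sum-rate bound of [9], whose right side grows with $K$ at every nonsingular Gaussian input. Broadcast-type auxiliaries have also been used for noncausal cognition [21]. The new step in Theorem 2 is to carry the same $U$ through both bounds and to control its dependence on the conferencing noise.

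2) The argument for $L_1$ remains valid if transmitter 1 knows $W_2$ in advance. With $K=0$, this is the cognitive interference channel. Conversely, in a matched channel, a cognitive transmitter 1 achieves (16) with $\alpha_1=1$ by Gelfand–Pinsker coding. The same holds with the users exchanged. So, for $\det H\neq0$, a finite conferencing gain reaches $C_B$ exactly when both one-sided cognitive channels do.

3) The constant in Theorem 2 cannot be improved by more than a factor of two for all channels. Take $a_{12}=-a_{21}=a\neq0$ and $P_1=P_2=P$, and put $\sigma^2=1+(1+a^2)P$. Zero forcing meets the bound of Proposition 1 at $r=0$, so $C_B=\log\sigma^2$ and $L_1=a^2(\sigma^2-1)/2$.

In the decode-and-forward scheme, use zero forcing with power $P-v$ per antenna and $v=(\sigma^2-1)/K^2$. Let each receiver decode backwards, using both codewords that carry its message. Only the other user's added word remains as interference, so each user achieves $\frac12\log\frac{\sigma^2}{1+a^2v}$. Thus $\Delta(K)\le2L_1/K^2$ for large $K$.

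4) We do not determine the limit of $K^2\Delta(K)$, or the least gain that suffices in a matched channel. The classification concerns the sum rate and does not cover other weighted sums.

## IV. Numerical Examples

We take the powers $P_1=6$ and $P_2=1.5$ from the example of Cao and Chen [3], with $a_{12}=a_{21}=a$. Rates are in nats.

Their cross gain is $a=0.74$, for which $(1-a^2)\sqrt{P_1P_2}=1.3572$. This channel is not matched. Solving (2) and (3) numerically gives

$$
r\approx0.688,\qquad S^*_{12}\approx2.030,\qquad C_B\approx1.306,\qquad L_1\approx1.4\times10^{-3}.
$$

With the same powers, the channel is matched at $a=\sqrt{2/3}\approx0.816$. At $K=4$,

$$
\tau_1=\frac{\log9}{\log99}\approx0.478,\qquad \tau_2=\frac{\log4.5}{\log27}\approx0.456 .
$$

Since $\tau_1+\tau_2<1$, the sum capacity is exactly $\frac12\log13.5\approx1.301$.

*Remarks:*

1) At $a=0.74$, no code and no finite conferencing gain can close the sum-rate gap to the GVBC.

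2) At $a=\sqrt{2/3}$, the gap is zero for every $K\ge3.5$. For $K=4$, (16) gives a whole segment of the capacity boundary, including all pairs with $R_1+R_2=\frac12\log13.5$ and $0.801\le R_1\le0.835$.

3) The cross gain $a=0.74$ is matched at the equal powers $P=1/0.4524\approx2.21$. There the sum capacity is $\frac12\log 4P$ for every $K\ge2.81$.
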